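# THE LEBESGUE CONSTANT OF THE HIGH ORDER FINITE ELEMENT METHOD ON RECTANGULAR PARALLELEPIPEDS FOR THE GENERALIZED POISSON EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the uniform norm error of the tensor product finite element method with the error of the best uniform approximation. The equation is $-\Delta u+\alpha u=f$, with constant $\alpha\ge0$ and zero Dirichlet data, on an $N$-dimensional rectangular parallelepiped, $N\ge2$. For $\alpha=0$, degree $n\ge2$ and quasi-uniform meshes, the worst ratio of the two errors has the exact order $n^{(N-1)/2}$, whatever the number of elements. On arbitrary product meshes the same order holds up to factors logarithmic in $n$ and in the smallest step. The mesh logarithm cannot be removed for any fixed degree. If the bound must also be uniform in $\alpha$, the exact power is $n^{N/2}$.

**Key words.** High order finite element method, uniform norm, Ritz projection, Lebesgue constant, anisotropic mesh.

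**AMS subject classifications.** 65N12, 65N15, 65N30, 65N35.

## 1. Introduction

We determine how far the tensor product finite element method (FEM) of degree $n$ can be from the best approximation in the uniform norm $\|\cdot\|$. The problem is
$$-\Delta u+\alpha u=f\ \ \text{in}\ \ \Omega=(0,X_1)\times\dots\times(0,X_N),\qquad u|_{\partial\Omega}=0,\tag{1.1}$$
where $N\ge2$ and $\alpha=\mathrm{const}\ge0$. All integrals in the method are assumed exact. Let $\mathbf H$ be the FEM space, $v\in\mathbf H$ the FEM solution, and $L$ the norm of the map $u\mapsto v$ with respect to $\|\cdot\|$, that is, the *Lebesgue constant*. Then
$$\|u-v\|\le(1+L)\inf_{\varphi\in\mathbf H}\|u-\varphi\|,\tag{1.2}$$
and no factor below $L-1$ is admissible here.

For $\alpha=0$, $n\ge2$ and quasi-uniform meshes we prove that
$$c\,n^{(N-1)/2}\le L\le C\,n^{(N-1)/2},$$
with constants independent of $n$ and of the number of elements. So the method loses a power of $n$, whereas elementwise interpolation at the Chebyshev–Lobatto nodes loses only $O(\ln^Nn)$. The lower bound holds on every product mesh. Up to logarithms, so does the upper bound, with no condition on aspect ratios or grading. For all $\alpha\ge0$ and all product meshes we get $L\le Cn^{N/2}$ times a mesh logarithm, and neither factor can be lowered separately. This covers reaction–diffusion problems with constant coefficients on layer-adapted meshes. The precise statements are Theorems 4.1 and 4.2.

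The question is suggested by the work of A. Zlotnik and I. Zlotnik [15, 16]. Their FFT-based solver makes high degrees affordable for (1.1), and they tabulate the uniform norm error against both the number of elements and the degree. The classical theory of (1.2) keeps the degree fixed and the mesh quasi-uniform, see [12, 11], and [13] for large $\alpha$. An early uniform norm estimate for tensor product spaces is in [8]. Gradient bounds for fixed degree on quasi-uniform or mildly graded meshes are given in [6, 4]. Arbitrary meshes are admissible in 1D [7], but pointwise accuracy can deteriorate on anisotropic triangulations [10]. For growing degree, the 1D pointwise error is studied in [1], and nearly sharp $W^{1,\infty}$ bounds for polynomial spectral Ritz projections were recently obtained in [9]. We know of no earlier result that gives the order of $L$ in $n$ for $N\ge2$, or a logarithmic bound for $L$ on all product meshes, even for fixed $n$.

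The key point is a resolvent bound for the 1D FEM operator whose constant depends neither on the mesh nor on the degrees. For earlier 1D resolvent bounds at fixed order, see [2, 3]. From [15, 16] we take the separation of variables, the elimination of the interior unknowns and the even/odd splitting on an element. The description of the element residual by two polynomials goes back to the Lanczos tau method.

Section 2 treats a single element, Section 3 the 1D operator, and Section 4 problem (1.1) and the heat equation.

## 2. Problems on and inside an element

**1.** Take an arbitrary mesh $0=x_0<\dots<x_K=X$. Each element $e$ has a length $h_e$ and a degree $n_e\ge1$. Let $h_{\min}$ and $h_{\max}$ be the extreme lengths and $n=\max n_e$. Denote by $C_0$ the space of continuous functions vanishing on the boundary, and by $\mathcal P_k$ the polynomials of degree at most $k$. Let $H\subset C_0[0,X]$ consist of the functions that belong to $\mathcal P_{n_e}$ on each $e$.

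Functions may be complex-valued, and $(f,g)=\int fg\,dx$ contains no conjugation. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the $L^1$ and $L^2$ norms, and $\omega(u,\sigma)$ for the modulus of continuity. Operator norms are those induced by the uniform norm. In Sections 2 and 3, the constants $C,c>0$ are absolute.

Let $\Pi$ be the $L^2$-projection onto $H$, and define $\Lambda:H\to H$ by $(\Lambda v,\varphi)=(v',\varphi')$ for $\varphi\in H$. For $u\in C_0$, let $Ju\in H$ coincide with $u$ at the nodes and satisfy $u-Ju\perp\mathcal P_{n_e-2}$ on each $e$. This is the 1D Ritz projection, since
$$(\Lambda Ju,\varphi)=-\int u\,d\varphi',\qquad\varphi\in H.\tag{2.1}$$

We use the classical bounds for the Legendre polynomials [14, Theorem 7.32.2]:
$$|P_m^{(k)}(x)|\le Cm^{2k}\bigl(1+m^2(1-x^2)\bigr)^{-k/2-1/4},\qquad |x|\le1,\ \ m\ge1,\ \ k=\overline{0,4}.\tag{2.2}$$

When only one element is involved, we drop the index $e$. We usually take $\delta_e:=h_e/(2n_e^2)$ as the unit of length, which gives the *scaled element* $[-n^2,n^2]$. On it we put
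$$p_m(x)=P_m(x/n^2),\qquad q_m(x)=\int_{-n^2}^xp_m\,dy,\qquad d(x)=1+n^2-|x|.$$
Since $\int_{-1}^xP_m=-(1-x^2)P_m'/(m(m+1))$, the functions $q_m$, $m\ge1$, vanish at both ends. For $m=n,n+1$, bound (2.2) gives
$$|q_m|\le Cd^{1/4},\quad |p_{m-1}|+|p_m|\le Cd^{-1/4},\quad |p_m'|\le Cd^{-3/4},\quad |p_m''|\le Cd^{-5/4}.\tag{2.3}$$
It also gives $\sum_{k=0}^n(2k+1)p_k^2\le Cn^2d^{-1/2}$, whence
$$|v|\le Cd^{-1/4}\|v\|_2,\qquad v\in\mathcal P_n.\tag{2.4}$$

For $u\in H_0^1(e)$ we have $u=\frac12\sum_{k\ge1}(u',p_k)(p_{k+1}-p_{k-1})$, and $Ju$ is the part of this series with $k\le n-1$. Therefore
$$Ju=Su+\tfrac12\sum_{m=n}^{n+1}(u',p_m)\,p_{m-1},\tag{2.5}$$
where $S$ is the $L^2(e)$-projection onto $\mathcal P_n$.

**Lemma 2.1.** *1. On the scaled element, $|Ju|\le C\ln(2d)\|u\|$.*

*2. On $[0,X]$, for $u\in C_0$ and $\sigma>0$,*
$$\|Ju\|\le C\ln(2n)\|u\|,\qquad \omega(Ju,\sigma)\le C(n^2\sigma/h_{\min})^{1/4}\|u\|.$$

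*Proof.* 1. We work on $[-1,1]$. After subtracting the linear interpolant, we may assume $u(\pm1)=0$. The series above shows that $J$ has the kernel
$$\mathcal K(x,y)=(1-x^2)\sum_{k=1}^{n-1}\frac{2k+1}{2k(k+1)}P_k'(x)P_k'(y).$$
By the recurrence $(2k+1)xP_k'=kP_{k+1}'+(k+1)P_{k-1}'$, the sum telescopes after multiplication by $x-y$. Substituting $P_{n-1}'=xP_n'-nP_n$, we get the Christoffel–Darboux type formula
$$\mathcal K(x,y)=\frac{1-x^2}2\Bigl[\frac{P_n(x)P_n'(y)-P_n'(x)P_n(y)}{x-y}-\frac{P_n'(x)P_n'(y)}n\Bigr].$$
Put $a=1-x^2$ and $b=1-y^2$. The two formulas and (2.2) yield
$$|\mathcal K|\le Cna^{1/4}b^{-3/4},\qquad |\mathcal K|\le C\,\frac{(a/b)^{3/4}+(a/b)^{1/4}}{|x-y|}+Cb^{-3/4}.$$
If $|x-y|\le a/4$, then $a/2\le b\le2a$ and $|\mathcal K|\le C\min\{na^{-1/2},|x-y|^{-1}\}$. These $y$ contribute at most $C\ln(2+n\sqrt a)$ to $\int|\mathcal K|\,dy$. The other $y$ satisfy $|x-y|\ge c(a+b)$ and contribute at most $C+C\int_0^\infty(s^{-3/4}+s^{-1/4})(1+s)^{-1}ds\le C$.

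2. The first bound follows from Item 1, and it implies the second one for $\sigma\ge h_{\min}$.

For smaller $\sigma$ we use the Dzyadyk inequality [5, Ch. 8]. With $\Delta_n=\sqrt{1-x^2}/n+n^{-2}$, it states that $v\in\mathcal P_n$ and $|v|\le\Delta_n^{1/4}$ on $[-1,1]$ imply $|v'|\le C\Delta_n^{-3/4}$. Let $\|u\|=1$ and $v=Ju$. On the scaled element we obtain $|v|\le Cd^{1/8}$ and $|v'|\le Cd^{-3/8}$.

Let $s=|x-y|$. If $d\ge s^2$ at both points, the bound for $v'$ gives $|v(x)-v(y)|\le Cs^{1/4}$. Otherwise $s>1$ and $d\le2s^2$ at both points, and the bound for $v$ gives the same. It remains to scale back and to note that two points closer than $h_{\min}$ lie in the same or in adjacent elements. ∎

**2.** Let $z\ne0$, $|\arg z|\le3\pi/4$ and $\sigma=|z|^{-1/2}$. On any interval we put
$$a_z(v,\varphi)=(v',\varphi')+z(v,\varphi),\qquad |||v|||^2=\|v'\|_2^2+|z|\|v\|_2^2,\qquad [v]=\operatorname{Var}v'+\sigma^{-1}\|v'\|_1,$$
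with the variation taken over the open interval.

Let $U=G_zf$ solve $-U''+zU=f$ with zero boundary values. Then $U$ is the convolution of the odd periodic extension of $f$ with $k_z(x)=e^{-\sqrt z|x|}/(2\sqrt z)$. We have $z\int k_z=1$ and $|k_z|+\sigma|k_z'|\le C\sigma e^{-c|x|/\sigma}$. Consequently
$$|z|\|U\|+\sigma^{-1}\|U'\|\le C\|f\|,\qquad |z|\|U\|_1+[U]\le C\|f\|_1,\qquad [U]\le C\sigma\operatorname{Var}_{\mathbb R}f,\tag{2.6}$$
where $f$ is extended by zero in the last bound. For $u\in H_0^1$ we also have
$$\|u-zG_zu\|\le C\omega(u,\sigma),\qquad |(u',v')|\le C\omega(u,\sigma)[v].\tag{2.7}$$
The first bound again follows from the convolution formula. For the second, let $u_\sigma$ be the average of the odd periodic extension of $u$ over $(x-\sigma,x+\sigma)$, and write $(u',v')=(u_\sigma',v')-\int(u-u_\sigma)\,dv'$.

From here through Theorem 3.2 we assume $\operatorname{Re}z\ge0$. The cone $\Sigma=\{s+zt:\ s,t\ge0\}$ then has the property
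$$\operatorname{Re}\bigl[(s+zt)\overline{(s'+zt')}\bigr]\ge ss'+|z|^2tt'.\tag{2.8}$$
In particular, $|||v|||^2\le\sqrt2\,|a_z(v,\bar v)|$, so all the Galerkin problems below are uniquely solvable. To each element we assign the numbers
$$\rho_e=\min\{n_e,\max\{1,\sigma/\delta_e\}\},\qquad \ell_e=\min\{h_e,\max\{\delta_e,\sigma\}\},\qquad \gamma_e=(n_e/\rho_e)^{1/2}\ln(2\rho_e).$$

**Lemma 2.2.** *On the scaled element, let $W_m=G_zp_m'$ and $\mathcal E_m=(p_m',W_m)$, $m=n,n+1$. With $\mu=\min\{1,\sigma\}$, we have*
$$|\mathcal E_m|\ge c\mu^2\rho,\qquad \|W_m\|\le C\mu^2\rho^{1/2},\qquad [W_m]\le C\mu\rho^{1/2},\qquad |z|\|W_m\|_1\le Cn^{1/2}.$$

*Proof.* Since $\overline{\mathcal E_m}=a_z(W_m,\overline{W_m})$, every $\chi\in H_0^1(e)$ satisfies
$$|(p_m,\chi')|^2=|a_z(W_m,\chi)|^2\le\sqrt2\,|\mathcal E_m|\,|||\chi|||^2.$$
Put $M=n/(2\rho)$ and $t_k=\max\{0,1-|k-m|/M\}$. Take $\chi=\sum t_k(p_{k+1}-p_{k-1})$, with the sum over $k\equiv m\pmod 2$. Then $(p_m,\chi')=2$, and orthogonality gives
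$$\|\chi'\|_2^2=\frac2{n^2}\sum(2k+1)t_k^2\le\frac C\rho,\qquad \|\chi\|_2^2=\sum_{j\ge0,\ j\not\equiv m}\frac{2n^2(t_{j-1}-t_{j+1})^2}{2j+1}\le C\rho.$$
Thus $|||\chi|||^2\le C/(\mu^2\rho)$, which proves the first bound.

By (2.3), $\|p_m'\|_1\le Cn^{1/2}$. So (2.6) gives the fourth bound, and also the third one for $\sigma\ge n$. The second bound for $\sigma\ge n$ follows from the identity $W_m=zG_zq_m-q_m$ and from $\|q_m\|\le Cn^{1/2}$. For $\sigma\le1$, the second and third bounds follow from (2.6), because $\|p_m'\|+\operatorname{Var}_{\mathbb R}p_m'\le C$.

Let $1\le\sigma\le n$, so that $\rho=\sigma$. The even periodic extension of $d$ is 1-Lipschitz. Where $d\le\sigma^2$, the identity above gives $|W_m|\le C(d+\sigma)^{1/4}\le C\sigma^{1/2}$. Where $d\ge\sigma^2$, the definition of $W_m$ gives $|W_m|\le C\sigma^2(d^{-3/4}+e^{-cd/\sigma})\le C\sigma^{1/2}$.

Finally, the restriction of $p_m'$ to $\{d\le\sigma^2\}$ has $L^1$ norm at most $C\sigma^{1/2}$, and the remainder has variation at most $C\sigma^{-1/2}$. Hence $[W_m]\le C\sigma^{1/2}$ by (2.6). ∎

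**3.** Let $\mathcal P_n^0$ consist of the polynomials in $\mathcal P_n$ that vanish at the ends of $e=[a,b]$. We call $y\in\mathcal P_n$ *$z$-harmonic* if $a_z(y,\varphi)=0$ for all $\varphi\in\mathcal P_n^0$. Its *fluxes* $F(a)$ and $F(b)$ are then defined by
$$a_z(y,\varphi)=F(b)\varphi(b)-F(a)\varphi(a),\qquad\varphi\in\mathcal P_n.$$
Let $y_+$ and $y_-$ be the even and odd $z$-harmonic polynomials with $y_\pm(b)=1$. Their fluxes at $b$ equal $g_\pm=\frac12(\|y_\pm'\|_2^2+z\|y_\pm\|_2^2)\in\Sigma$. Every $z$-harmonic $y$ satisfies
$$F(b)-F(a)=g_+\bigl(y(b)+y(a)\bigr),\qquad F(b)+F(a)=g_-\bigl(y(b)-y(a)\bigr).\tag{2.9}$$

**Lemma 2.3.** *The following holds on any element.*

*1. If $w\in\mathcal P_n$, $v\in\mathcal P_n^0$ and $a_z(v,\varphi)=(w',\varphi')$ for all $\varphi\in\mathcal P_n^0$, then $\|v\|\le C\omega(w,\sigma)$.*

*2. If $f\in L^\infty$, $v\in\mathcal P_n^0$ and $a_z(v,\varphi)=z(f,\varphi)$ for all $\varphi\in\mathcal P_n^0$, then $\|v\|\le C\gamma\|f\|$.*

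*3. If $y$ is $z$-harmonic and $Y=\max\{|y(a)|,|y(b)|\}$, then*
$$\|y\|+\|y'\|_1\le CY,\qquad \|y\|_1\le C\gamma\ell Y,$$
$$\|y''\|_1+|F(a)-y'(a)|+|F(b)-y'(b)|\le C|z|\ell Y.$$

*4. We have $\|y_\pm\|_2^2\ge c\ell$, $\ |g_+|\le C|z|\ell$ and $2/h\le|g_-|\le2/h+C|z|\ell$.*

*Proof.* All the statements are invariant under scaling, so we use the scaled element. Suppose that $v,f\in\mathcal P_n$ and $a_z(v,\varphi)=(f,\varphi)$ on $\mathcal P_n^0$. The residual $-v''+zv-f$ lies in the orthogonal complement of $\mathcal P_n^0$ in $\mathcal P_n$. This complement is two-dimensional and is spanned by $p_n'$ and $p_{n+1}'$. Therefore
$$v=U+\sum_{m=n}^{n+1}c_mW_m,\qquad c_m=(U',p_m)/\mathcal E_m,\tag{2.10}$$
where $-U''+zU=f$ and $U=v$ at the ends. The value of $c_m$ follows from $(v',p_m)=0$, since $W_n$ and $W_{n+1}$ have opposite parities.

1. Subtracting the linear interpolant from $w$ does not change $v$, and it increases $\omega(w,\sigma)$ by at most a bounded factor. So let $w\in\mathcal P_n^0$. In (2.10) we have $f=-w''$, $U=w-zG_zw$ and $(U',p_m)=-(w',W_m')$. The claim follows from (2.7), because $\|W_m\|\,[W_m]\le C|\mathcal E_m|$ by Lemma 2.2.

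2. Put $\tilde v=zG_zf-\sum_mz(f,W_m)W_m/\mathcal E_m$. This function satisfies the same equations as $v$, and $(\tilde v',p_m)=0$ for $m=n,n+1$. By (2.5), $J\tilde v=S\tilde v$. Hence $a_z(J\tilde v,\varphi)=a_z(\tilde v,\varphi)$ on $\mathcal P_n^0$, that is, $v=J\tilde v$. Lemmas 2.1 and 2.2 give
$$\|v\|\le C\Bigl(\ln(2n)+n^{1/2}\max_m\frac{\|JW_m\|}{|\mathcal E_m|}\Bigr)\|f\|,\qquad \frac{|JW_m|}{|\mathcal E_m|}\le C\rho^{-1/2}\ln(2d).$$
Since $\ln(2n)\le C\gamma$, it suffices to replace $\ln(2d)$ by $\ln(2\rho)$ in the last bound. This is immediate if $\sigma\ge n$ or $d\le\rho^4$. Otherwise we use (2.3)–(2.5) together with $\|W_m\|_2\le C\sigma|\mathcal E_m|^{1/2}\le C\rho^{1/2}|\mathcal E_m|$. They give $|JW_m|/|\mathcal E_m|\le C\rho^{1/2}d^{-1/4}\le C\rho^{-1/2}$.

3. We use (2.10) with $f=0$. The explicit formula for $U$ gives $|U|\le CYe^{-c(d-1)/\sigma}$ and $\|U'\|_1\le CY$. Thus $\|U\|_1\le C\ell Y$ and $\|U''\|_1\le C|z|\ell Y$.

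For $\sigma\le1$ we have $|(U',p_m)|\le CY$. For $\sigma\ge1$ we have $|(U',p_m)|=|z(U,q_m)|\le C|z|\ell^{5/4}Y$. Since $\ell\le2\rho^2$, in both cases
$$|c_m|\le C|z|\ell\rho^{-1/2}Y.$$
Integration by parts in $-y''+zy=\sum c_mp_m'$ shows that $F=y'+\sum c_mp_m$ at the ends. All the bounds now follow from Lemma 2.2 and the inequalities $\mu\le\mu\ell\le\sigma$.

4. By Item 3, the fluxes differ from $(y(b)-y(a))/h$ by at most $C|z|\ell Y$. This gives the upper bounds. Also $|g_-|\ge\frac12\|y_-'\|_2^2\ge2/h$.

For $\sigma\le1$, the bound $\|y_\pm\|_2^2\ge c\ell$ follows from (2.4). For $\sigma\ge1$ we have $\ell=\min\{h,\sigma\}$, so $\|y_\pm'\|_2^2\le2|g_\pm|\le C/\ell$. The bound then follows from $1\le h^{-1}\|y_\pm\|_2^2+2\|y_\pm\|_2\|y_\pm'\|_2$. ∎

## 3. The 1D FEM operator on an arbitrary mesh

**1.** We first estimate the discrete Green function whose pole is a node. Put $\gamma_*=\max_e\gamma_e$ and note that $\gamma_*\le Cn^{1/2}$.

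**Lemma 3.1.** *Let $1\le k\le K-1$, and let $y\in H$ satisfy $a_z(y,\varphi)=\varphi(x_k)$ for all $\varphi\in H$. Then $[y]\le C$ and $|z|\|y\|_1\le C\gamma_*$.*

*Proof.* The function $y$ is $z$-harmonic on each element. Its left and right fluxes agree at every interior node except $x_k$, where $F_k^--F_k^+=1$. Write $y_j=y(x_j)$. The numbers $F_k^-\bar y_k$ and $-F_k^+\bar y_k$ lie in $\Sigma$, and their sum is $\bar y_k\ne0$. Hence $|F_k^\pm|\le1$ by (2.8).

By symmetry it suffices to treat $[0,x_k]$. Let $F_0,\dots,F_k=F_k^-$ be the fluxes there. With the norms taken over $(0,x_j)$, we have
$$F_j\bar y_j=\|y'\|_2^2+z\|y\|_2^2,\qquad |y_j|^2\le2\|y\|_2\|y'\|_2,\qquad\text{and hence}\quad |y_j|\le\sqrt2\,\sigma|F_j|.\tag{3.1}$$

Put $\theta_e=\min\{1,h_e/\sigma\}$. Call $e$ *long* if $h_e\ge\sigma$ and *short* otherwise. The short elements form maximal runs of consecutive elements. Call a short element *initial* if its left end is closer than $\sigma$ to the left end of its run. We claim that, for $e=[x_{j-1},x_j]$,
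$$|F_j|\ge|F_{j-1}|\ \ \text{always},\qquad |F_j|^2\ge(1+c\theta_e)|F_{j-1}|^2\ \ \text{if $e$ is not initial}.\tag{3.2}$$

We may assume $F_{j-1}\ne0$. Put $b_\pm=1/g_\pm$ and $Z=y_{j-1}/F_{j-1}$. The conjugates of these three numbers lie in $\Sigma$. Relations (2.9) give
$$(b_+-b_-)F_j=(b_++b_-+2Z)F_{j-1},$$
and the right-hand side is nonzero. We have $|b_++b_-+2Z|^2=|b_+-b_-|^2+4\operatorname{Re}[(b_++Z)\overline{(b_-+Z)}]$, so (2.8) yields
$$\frac{|F_j|^2}{|F_{j-1}|^2}\ge1+4\,\frac{\operatorname{Re}(b_+\bar b_-)+\operatorname{Re}(b_+\bar Z)}{|b_+-b_-|^2}.$$
Both terms in the numerator are nonnegative, which proves the first part of (3.2).

If $e$ is long, then $1/h_e\le|z|\ell_e$. Lemma 2.3, Item 4, and (2.8) give
$$c|z|\ell_e\le|g_\pm|\le C|z|\ell_e,\qquad \operatorname{Re}(g_+\bar g_-)\ge c|z|^2\ell_e^2.$$
Thus $\operatorname{Re}(b_+\bar b_-)\ge c|b_+-b_-|^2$, as required.

Let $e$ be short and not initial. Then $\ell_e=h_e$ and $|b_-|\le h_e/2\le C|b_+|$. There is a node $x_i$ with $\sigma\le x_{j-1}-x_i\le2\sigma$. On $(0,x_{j-1})$ we test with the function that vanishes up to $x_i$ and then grows linearly to $1$. With the norms taken over $(0,x_{j-1})$, this gives
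$$|F_{j-1}|^2\le C\sigma^{-1}|||y|||^2\le C\sigma^{-1}|F_{j-1}y_{j-1}|.$$
Hence $|Z|\ge c\sigma$. By (3.1), $\|y\|_2^2/|F_{j-1}|^2\ge|Z|^3/4\ge c\sigma^3$. Now (2.8) and Lemma 2.3, Item 4, give
$$\operatorname{Re}(b_+\bar Z)\ge c|z|^2h_e|b_+|^2\sigma^3\ge c\theta_e|b_+-b_-|^2.$$
This completes the proof of (3.2).

Let $F_e=|F_j|$. By (3.2), $\theta_eF_e\le C(|F_j|-|F_{j-1}|)$ for the elements that are not initial, and these bounds telescope. The initial elements of one run have $\sum\theta_e\le2$. Their $F_e$ do not exceed that of the long element following the run, or $|F_k|$ if there is no such element. Therefore
$$\sum_e\theta_eF_e\le C.\tag{3.3}$$

Let $Y_e=\max\{|y_{j-1}|,|y_j|\}$. Then $|z|\ell_eY_e\le C\theta_eF_e$, by (2.9) for long elements and by (3.1) for short ones. Summing the bounds of Lemma 2.3, Item 3, and using (3.3), we obtain $\operatorname{Var}y'\le C$ and $|z|\|y\|_1\le C\gamma_*$.

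The same item gives $\|y'\|_{L^1(e)}\le CY_e\le C\sigma F_e$ on a long element, and $|y'|\le CF_e$ on a short one. In both cases $\|y'\|_{L^1(e)}\le C\sigma\theta_eF_e$. So $\|y'\|_1\le C\sigma$ by (3.3). ∎

**Theorem 3.2.** *For any mesh, any degrees and $\operatorname{Re}z\ge0$, $z\ne0$, we have*
$$\|\Lambda(\Lambda+z)^{-1}w\|\le C\omega(w,|z|^{-1/2})\quad\text{for }w\in H,\qquad \|z(\Lambda+z)^{-1}\Pi\|\le C\gamma_*.$$

*Proof.* The function $v=\Lambda(\Lambda+z)^{-1}w$ satisfies $a_z(v,\varphi)=(w',\varphi')$ on $H$. With $y$ from Lemma 3.1, we get $v(x_k)=(w',y')$. By (2.7), the nodal values of $v$ are bounded by $C\omega(w,\sigma)$. On each element, $v$ is the sum of the $z$-harmonic polynomial with these end values and the polynomial from Lemma 2.3, Item 1. So Items 1 and 3 of that lemma give the first bound.

For $v=z(\Lambda+z)^{-1}\Pi f$ we have $v(x_k)=z(f,y)$, and Items 2 and 3 apply in the same way. ∎

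**2.** For $t>0$ we introduce the following operators on $C_0[0,X]$:
$$E(t)=e^{-t\Lambda}\Pi,\qquad D(t)=t\Lambda e^{-t\Lambda}J.$$
Let $T(t)$ be the exact Dirichlet heat semigroup on $C_0[0,X]$. Recall that $\|T(t)\|\le1$ and $\|tT'(t)\|\le C$.

**Theorem 3.3.** *The following bounds hold for any mesh, with $\gamma_*$ evaluated at $\sigma=\sqrt t$.*

*1. $\|(t\Lambda)^ke^{-t\Lambda}w\|\le C\|w\|$ for $w\in H$ and $k=\overline{0,2}$.*

*2. $\|\Pi\|\le Cn^{1/2}$, $\ \|E(t)\|\le C\min\{\gamma_*,X^2/t\}$ and*
$$\|D(t)\|\le C\min\bigl\{(n^2\sqrt t/h_{\min})^{1/4},\ \ln(2n),\ \ln(2n)X^2/t\bigr\}.$$

*3. If all $n_e\ge2$, then $\|E(t)-T(t)\|+\|D(t)+tT'(t)\|\le Cnh_{\max}/\sqrt t$.*

*Proof.* 1. By Theorem 3.2, $z(\Lambda+z)^{-1}$ is bounded on $H$ by an absolute constant for $\operatorname{Re}z\ge0$. The Neumann series extends this bound to a sector $|\arg z|\le\vartheta$ with an absolute $\vartheta\in(\pi/2,3\pi/4]$. Let $\Gamma$ be the boundary of the set $\{|\arg z|\le\vartheta,\ |z|\ge1/t\}$. The claim follows from
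$$(t\Lambda)^ke^{-t\Lambda}=\frac1{2\pi i}\int_\Gamma(-tz)^ke^{tz}(\Lambda+z)^{-1}dz.\tag{3.4}$$

2. With $z=1/t$ we have
$$E(t)=(I+t\Lambda)e^{-t\Lambda}\,z(\Lambda+z)^{-1}\Pi,\qquad D(t)=(I+t\Lambda)e^{-t\Lambda}\,\Lambda(\Lambda+z)^{-1}J.$$
Item 1, Theorem 3.2 and Lemma 2.1 give the bounds that do not contain $X$. Letting $t\to0$ gives the bound for $\Pi$.

If $v=\Lambda^{-1}\Pi f$, then $\|v\|^2\le X\|v'\|_2^2\le X^2\|f\|\|v\|$. Thus $\|\Lambda^{-1}\Pi\|\le X^2$, and Item 1 with $k=1,2$ gives the remaining bounds.

3. Let $z\in\Gamma$ and $U=G_zf$ on $[0,X]$. By (2.1), $\Pi f=\Lambda JU+z\Pi U$. Hence
$$(\Lambda+z)^{-1}\Pi f-U=\bigl(z(\Lambda+z)^{-1}\Pi-I\bigr)(U-JU).$$
The operator on the right has norm at most $Cn^{1/2}$. Moreover, $\|U-JU\|\le C\ln(2n)h_{\max}\|U'\|\le C\ln(2n)h_{\max}\sigma\|f\|$.

Since $n_e\ge2$, the function $f-Jf$ has zero mean on each element. So it has a primitive that vanishes at the nodes and is bounded by $C\ln(2n)h_{\max}\|f\|$. Moving the derivative onto $k_z$ gives $\|G_z(I-J)\|\le C\ln(2n)h_{\max}\sigma$. As $\Pi J=J$, we conclude that
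$$\|(\Lambda+z)^{-1}\Pi-G_z\|+\|(\Lambda+z)^{-1}J-G_z\|\le Cnh_{\max}|z|^{-1/2}.$$
It remains to subtract from (3.4), for $k=0,1$, the same formulas for $T(t)$ and $-tT'(t)$. ∎

## 4. The $N$-dimensional problem

**1.** In each variable $x_i$, $i=\overline{1,N}$, we choose an arbitrary mesh on $[0,X_i]$ and arbitrary degrees. We mark the resulting spaces and operators with the index $i$ and put $\mathbf H=H_1\otimes\dots\otimes H_N$. Now $n$, $h_{\min}$ and $h_{\max}$ refer to the elements of all $N$ meshes. The constants may depend on $N$, and on the mesh ratio $\kappa$ where it appears.

For $\varphi\in\mathbf H$, the distribution $\Delta\varphi$ is a finite measure in $\Omega$. So for $u\in C_0(\overline\Omega)$ we can define $Ru\in\mathbf H$ by
$$(\nabla Ru,\nabla\varphi)+\alpha(Ru,\varphi)=\langle-\Delta\varphi+\alpha\varphi,u\rangle,\qquad\varphi\in\mathbf H.\tag{4.1}$$
If $u\in C_0\cap H_0^1$ solves (1.1), then $Ru$ is the FEM solution. The operator $R$ is a projection onto $\mathbf H$, and $L=\|R\|$. The best factor in (1.2) is $\|I-R\|\ge L-1$. By density, it is the same if only smooth $u$ are allowed.

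We put $X_\alpha=\min\{X_1,\dots,X_N,\alpha^{-1/2}\}$, so that $X_0=\min X_i$. Some of the bounds use the condition
$$\alpha h_e^2\le n_e^2\quad\text{for all elements }e,\tag{A}$$
which always holds for $\alpha=0$.

**Theorem 4.1.** *Let $N\ge2$ and $\alpha\ge0$.*

*1. For arbitrary meshes and degrees $1\le n_e\le n$,*
$$L\le Cn^{N/2}\ln(2+X_\alpha/h_{\min}).$$
*Under condition (A), also*
$$L\le Cn^{(N-1)/2}\ln(2n)\ln(2+n^2X_\alpha/h_{\min}).$$

*2. Let $2\le n_e\le n$, and let any two steps in the same direction have ratio at most $\kappa$. Steps in different directions need not be comparable. Then $L\le Cn^{N/2}$. Under condition (A), also $L\le Cn^{(N-1)/2}\ln^2(2n)$.*

*3. Let all degrees equal $n\ge2$, let $h_{\max}\le\kappa h_{\min}$, and let (A) hold. Then*
$$L\le Cn^{(N-1)/2}.$$

*Proof.* By (2.1) and (4.1),
$$(\Lambda_1+\dots+\Lambda_N+\alpha)R=\sum_{i=1}^N\Lambda_iJ_i\prod_{k\ne i}\Pi_k+\alpha\prod_{k=1}^N\Pi_k.$$
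Indeed, this holds on products of functions of one variable, and their span is dense in $C_0(\overline\Omega)$. The $\Lambda_i$ commute and are positive definite. Writing the inverse of the left factor as a Laplace integral, we get $R=R_1+R_2$, where
$$R_1=\int_0^\infty e^{-\alpha t}\Theta(t)\frac{dt}t,\qquad \Theta=\sum_{i=1}^ND_i\prod_{k\ne i}E_k,\qquad R_2=\alpha\int_0^\infty e^{-\alpha t}\prod_{k=1}^NE_k(t)\,dt.$$
An operator acting in one variable keeps its norm on $C_0(\overline\Omega)$, so Theorem 3.3 applies to every factor.

In particular, $\|R_2\|\le Cn^{N/2}$. The definition of $\rho_e$ also gives $\gamma_e^2\le\bigl(1+h_e/(n_e\sqrt t)\bigr)\ln^2(2n)$. We use this for two of the factors and obtain, under (A),
$$\|R_2\|\le Cn^{(N-2)/2}\ln^2(2n)\le Cn^{(N-1)/2}.$$
It remains to bound $R_1$, for which (A) is not needed.

1. Theorem 3.3, Item 2, gives
$$\|\Theta(t)\|\le Cn^{(N-1)/2}\min\bigl\{(n^2\sqrt t/h_{\min})^{1/4},\ \ln(2n),\ \ln(2n)X_0^2/t\bigr\}.$$
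Splitting the integral at $t=\min\{h_{\min}^2/n^4,X_\alpha^2\}$ and at $t=X_\alpha^2$, we find
$$\int_0^\infty e^{-\alpha t}\|\Theta(t)\|\frac{dt}t\le Cn^{(N-1)/2}\ln(2n)\ln(2+n^2X_\alpha/h_{\min}).\tag{4.2}$$
Both claims follow, because $\ln^2(2n)\le Cn^{1/2}$.

2. Let $\bar h_i$ be the largest step in $x_i$, and put $I_i=[n^{-8}\bar h_i^2,\,n^8\bar h_i^2]$. To the left of $I_i$ we replace the pair $(E_i,D_i)$ by $(\Pi_i,0)$. To the right of $I_i$ we replace it by $(T_i,-tT_i')$.

Note that $E_i(t)-\Pi_i=-\int_0^tD_i(s)\Pi_i\,ds/s$. So by Theorem 3.3 the error of either replacement is at most $Cn\min\{t/\bar h_i^2,\bar h_i^2/t\}^{1/8}$. The integral of this error with respect to $dt/t$ outside $I_i$ is at most $C$. All the operators and their replacements have norms at most $Cn^{1/2}$. Hence, outside $\bigcup I_i$, the replacements change the integral for $R_1$ by at most $Cn^{(N-1)/2}$.

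The complement of $\bigcup I_i$ consists of at most $N+1$ intervals. On each of them, the new $\Theta(t)$ has the form
$$-t\frac d{dt}\Bigl(\prod_{k\in\mathcal I}T_k(t)\Bigr)\prod_{k\notin\mathcal I}\Pi_k$$
with a fixed index set $\mathcal I$. It vanishes if $\mathcal I$ is empty. Otherwise it contains at most $N-1$ projections, and integration by parts bounds its contribution by $Cn^{(N-1)/2}$. Therefore
$$\|R_1\|\le Cn^{(N-1)/2}+\int_{\bigcup I_i}\|\Theta(t)\|\frac{dt}t.\tag{4.3}$$
Since $\int_{I_i}dt/t=16\ln n$, the right-hand side is at most $Cn^{(N-1)/2}\ln^2(2n)$.

3. Put $\xi=n^2\sqrt t/h_{\max}$. Then $\rho_e\ge\min\{n,\max\{1,\xi\}\}$ and $\gamma_e\le Cn^{1/2}\rho_e^{-3/8}$. For $\xi\ge n$ we have $\gamma_e=\ln(2n)$. Each term of $\Theta$ contains at least one factor $E_k$, because $N\ge2$. Consequently
$$\|\Theta(t)\|\le Cn^{(N-1)/2}\xi^{1/4}(1+\xi)^{-3/8}\ \ \text{for }\xi\le n,\qquad \|\Theta(t)\|\le C\ln^N(2n)\ \ \text{for }\xi\ge n.$$
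The function $\xi^{1/4}(1+\xi)^{-3/8}$ is integrable with respect to $d\xi/\xi$. So (4.3) gives $\|R_1\|\le Cn^{(N-1)/2}+C\ln^{N+1}(2n)\le Cn^{(N-1)/2}$. ∎

**2.** Next we show that both powers of $n$ and the mesh logarithm are necessary.

**Theorem 4.2.** *Let $N\ge2$, and let all degrees equal $n$.*

*1. For $n\ge2$, arbitrary meshes and any $\alpha\ge0$, we have $L\ge cn^{(N-1)/2}$.*

*2. If in addition $\alpha h_{\min}^2\ge n^4$, then $L\ge cn^{N/2}$.*

*3. Let $n\ge1$, $\alpha=0$ and $\Omega=(-1,1)^N$. Let the nodes in each direction be $0$ and $\pm2^{-j}$, $j=\overline{0,M}$, where $M\ge1$. Then $L\ge c(n,N)\ln(1/h_{\min})$ with $c(n,N)>0$.*

*Proof.* Let $g\in\mathbf H$, and let a measure $\lambda$ on $\overline\Omega$ act on $\mathbf H$ in the same way as $-\Delta g+\alpha g$. By (4.1), $\langle-\Delta g+\alpha g,u\rangle=\langle\lambda,Ru\rangle$ for $u\in C_0$. Hence, for any open cell $Q$ of the product mesh,
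$$\|-\Delta g+\alpha g\|_{L^1(Q)}\le L\,|\lambda|,\tag{4.4}$$
where $|\lambda|$ is the total variation. Since $L\ge1$, in Items 1 and 2 we may assume that $n$ is large.

1. On $[-1,1]$ we put
$$\psi=(1-x^2)P_{n+2}^{(4)},\qquad \beta=\frac{(1+x)P_{n+1}''}{2P_{n+1}''(1)},\qquad \zeta(x)=P_{n+1}'(x)-P_{n+1}'(1)\beta(x)-P_{n+1}'(-1)\beta(-x).$$
Then $\psi,\zeta\in\mathcal P_n^0$. We use (2.2), the values $P_m^{(k)}(1)=(m+k)!/(2^kk!(m-k)!)$, and the inequality $\|v'\|\le\|v''\|_1$ on $\mathcal P_n^0$. They give
$$\|\psi\|_1\le Cn^4,\qquad \|\psi''\|_1\ge|\psi'(1)|\ge cn^8,\qquad \|\beta\|_1\le Cn^{-2},\qquad \|\zeta''\|_1\le Cn^4.$$
Moreover, $\int(1-x^2)(P_{n+1}')^2dx\ge n$ and $(1-x^2)|P_{n+1}'|\le Cn^{1/2}$. Hence $B:=\|\zeta\|_1\ge cn^{1/2}$ for large $n$.

On the other hand, $(P_{n+1}',\varphi)=\varphi(1)+(-1)^n\varphi(-1)$ for $\varphi\in\mathcal P_n$. So $\zeta\,dx$ acts on $\mathcal P_n$ as a measure $\nu$ with $|\nu|\le C$.

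Take any cell $Q$ and number the variables so that its sides satisfy $h_1\le h_i$. Transfer $\psi$, $\zeta$ and $\nu$ to the $i$th side, preserving the $L^1$ norms and the total variation, and extend them by zero. Put
$$g=\psi_1(x_1)\zeta_2(x_2)\cdots\zeta_N(x_N),\qquad A=\|-\psi_1''+\alpha\psi_1\|_1,$$
with the norm taken inside the side.

We have $\alpha\|\psi_1\|_1\le A$, since $\alpha\|k_\alpha\|_1=1$ for $\alpha>0$. Thus $\|\psi_1''\|_1\le2A$ and $n^4h_1^{-2}\|\psi_1\|_1\le CA$. Including the atoms at the ends, the measure $-\psi_1''+\alpha\psi_1$ has variation at most $5A$, and $\zeta_i''$ has variation at most $Cn^4h_1^{-2}$.

In the expression
$$-\Delta g+\alpha g=(-\psi_1''+\alpha\psi_1)\prod_{k\ge2}\zeta_k-\sum_{i\ge2}\psi_1\zeta_i''\prod_{k\ne1,i}\zeta_k$$
we replace each undifferentiated $\zeta_k$ by $\nu_k$. This gives an admissible $\lambda$ with $|\lambda|\le CA$. The left-hand side of (4.4) is at least $AB^{N-1}-CAB^{N-2}$, and the claim follows.

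2. Take $g=\zeta_1\cdots\zeta_N$. The same replacement gives $|\lambda|\le C\alpha$, while the left-hand side of (4.4) is at least $\alpha B^N-C\alpha B^{N-1}$.

3. Put $r=N(n+1)$. Take $\chi\in C_c^\infty(-1,1)$ equal to $x^{2r}/(2r)!$ on $[-\frac12,\frac12]$, and let $\eta_k=\chi^{(2r+2k)}$ for $k\ge-r$. On $[-\frac12,\frac12]$ we have $\eta_0=1$ and $\eta_k=0$ for $k\ge1$. For $k>n$, integration by parts shows that $\eta_k\perp\mathcal P_n$ on each of the intervals $\pm[\frac12,1]$.

To a Laurent monomial $s_1^{k_1}\cdots s_N^{k_N}$ with all $k_i\ge-r$ we assign the function $\eta_{k_1}(x_1)\cdots\eta_{k_N}(x_N)$. Multiplication by $s=s_1+\dots+s_N$ then corresponds to applying $\Delta$. Put $\tau_i=1-s/s_i$, and let $w$ correspond to
$$\Phi=\sum_{k=0}^{r-1}\tau_1^k-\frac{s_1}{s_2}\sum_{k=0}^{r-1}\tau_2^k.$$
This Laurent polynomial is homogeneous of degree zero, and its constant term is $1$. Each of its other monomials has a positive exponent, so $w=1$ on $[-\frac12,\frac12]^N$. Further, $s\Phi=s_1(\tau_2^r-\tau_1^r)$, and here each monomial has an exponent at least $r/(N-1)>n$. Hence the Laplacian of $w(2^jx)$ is orthogonal to $\mathbf H$ for $j=\overline{0,M-1}$.

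The function $u=\sum_{j=0}^{M-1}w(2^jx)$ therefore satisfies $Ru=0$ and $u(0)=M$. On each cell it equals either $M$ or $j+w(2^jx)$ for a single $j$. So its multilinear interpolant $\varphi\in\mathbf H$ satisfies $\|u-\varphi\|\le2\|w\|$, whereas $R(u-\varphi)(0)=-M$. Thus $L\ge M/(2\|w\|)$, and $h_{\min}=2^{-M}$. ∎

For quasi-uniform meshes and a common degree $n\ge2$, the two theorems give the exact order of $L$ in two ranges of $\alpha$. It is $n^{(N-1)/2}$ for $\alpha h_{\max}^2\le n^2$, and $n^{N/2}$ for $\alpha h_{\min}^2\ge n^4$. We do not determine the order between these ranges. Nor do we claim that the powers of $\ln n$ in Theorem 4.1, Items 1 and 2, are the best possible.

**3.** We end with applications to singularly perturbed and time-dependent problems. Let $\operatorname{dist}(u,\mathbf H)$ be the distance in the uniform norm.

**Corollary 4.3.** *Let $N\ge2$, and let the meshes and the degrees $1\le n_e\le n$ be arbitrary.*

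*1. Let $u\in C_0\cap H_0^1$ solve $-\varepsilon^2\Delta u+u=f$, $\varepsilon>0$, and let $v$ be the FEM solution. Then*
$$\|u-v\|\le Cn^{N/2}\ln(2+\varepsilon/h_{\min})\operatorname{dist}(u,\mathbf H).$$

*2. Let $u\in C^1([0,t];C_0\cap H_0^1)$ solve $u_t-\Delta u=f$. Let $v$ be the semidiscrete FEM solution whose initial value is the $L^2$-projection of $u(0)$. Then*
$$\|u(t)-v(t)\|\le Cn^{N/2}\ln(2+n^2X_0/h_{\min})\max_{0\le s\le t}\operatorname{dist}(u(s),\mathbf H).$$

*Proof.* Item 1 is Theorem 4.1, Item 1, with $\alpha=\varepsilon^{-2}$.

For Item 2, put $\boldsymbol\Lambda=\sum\Lambda_i$ and $\boldsymbol\Pi=\prod\Pi_i$, and take $R$ with $\alpha=0$. The difference $y=v-\boldsymbol\Pi u$ satisfies $y_t+\boldsymbol\Lambda y=\boldsymbol\Lambda R(I-\boldsymbol\Pi)u$ and $y(0)=0$. Since $s\boldsymbol\Lambda e^{-s\boldsymbol\Lambda}R=\Theta(s)$, we get
$$u(t)-v(t)=(I-\boldsymbol\Pi)u(t)-\int_0^t\bigl(\Theta(s)-\Theta(s)\boldsymbol\Pi\bigr)u(t-s)\frac{ds}s.$$
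Both operators on the right annihilate $\mathbf H$, so it suffices to bound their norms. We have $\|\boldsymbol\Pi\|\le Cn^{N/2}$, and $\Theta$ is covered by (4.2).

The operator $\Theta\boldsymbol\Pi$ is obtained from $\Theta$ by replacing $D_i$ with $D_i\Pi_i=s\Lambda_ie^{-s\Lambda_i}\Pi_i$. Theorem 3.3 and the bound $\|\Lambda_i^{-1}\Pi_i\|\le X_i^2$ give
$$\|D_i(s)\Pi_i\|\le Cn^{1/2}\min\bigl\{(n^2\sqrt s/h_{\min})^{1/4},\ 1,\ X_i^2/s\bigr\}.$$
Integrating as in (4.2) completes the proof. ∎

In particular, consider a layer-adapted mesh with at most $K$ elements in each direction and $h_{\min}\ge c_0\varepsilon/K$, where $c_0>0$ is fixed. The factor in Item 1 is then $O(n^{N/2}\ln(2K))$, uniformly in $\varepsilon$.
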